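# A Short Proof of Uniform Consistency for a Boundary Corrected Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2015) showed that a version of the boundary corrected density estimator of Zhang, Karunamuni, and Jones (1999) converges uniformly on a compact interval at the rate $O_p\big(h^2+\sqrt{\log n/(nh)}\big)$. The data are i.i.d., the density is positive and twice continuously differentiable on the interval, the kernel is smooth, symmetric and compactly supported, and the two bandwidths obey rate conditions. I give a short, self-contained proof of this theorem. Writing the kernel as a signed mixture of uniform kernels reduces the problem to counting observations in at most two short intervals. The resulting error bound is deterministic and holds simultaneously for all transformation parameters near the true ones, so the estimated parameters can be substituted directly. The proof needs only absolute continuity of the kernel in place of two continuous derivatives.

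**Keywords:** Kernel density estimation, boundary correction, reflection, uniform convergence, empirical measure.

**JEL Classification:** C13, C14

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with density $f$, and that $f$ is to be estimated on an interval $[a,b]$. For a kernel $K$ and a bandwidth $h$, the usual estimator is

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right).\tag{1.1}$$

If $f$ jumps at $a$ or $b$, for instance because its support ends there, then (1.1) averages across the jump and is not uniformly consistent on $[a,b]$.

Remedies include reflecting the data (Schuster, 1985; Cline and Hart, 1991), changing the kernel near the boundary (Gasser and Müller, 1979), transforming the data (Marron and Ruppert, 1994), and generating pseudodata (Cowling and Hall, 1996). Zhang, Karunamuni, and Jones (1999, ZKJ below) reflect a cubic transformation of the data. Its coefficients depend on a pilot estimate of $f'/f$ at the endpoint and are chosen to cancel the bias of order $h$. Karunamuni and Zhang (2008) refined the method, and Hickman and Hubbard (2015) applied it to auction data.

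The closest work to mine is Li (2015), who formulated the estimator on an arbitrary compact interval and obtained its uniform rate. That paper contains the only earlier proof of this result known to me. It first treats an infeasible estimator with the true coefficients: the bias is expanded through the inverse transformation, the variance is bounded term by term, and the passage to a uniform bound is referred to a textbook argument. It then compares the feasible estimator with the infeasible one. Since the pilot estimate depends on the sample, this comparison uses three further lemmas on mean squared errors conditional on an observation.

I prove the same theorem, under Assumptions A–E below, from one deterministic inequality. It bounds the uniform error by a constant times

$$h^2+h\cdot(\text{error of the coefficients})+h^{-1}\cdot(\text{largest error of an empirical frequency on a short interval}).$$

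The inequality holds for every sample and all coefficients near the true ones, so dependence between the pilot estimate and the sample plays no role. Its proof is a quadratic expansion of the distribution function. The two random terms are then bounded by Chebyshev's inequality and a binomial tail bound. No derivative of the inverse transformation, variance of the corrected estimator, conditional moment, or comparison of two estimators is needed.

The ingredients are classical. The cancellation behind the correction is due to ZKJ. Controlling a kernel estimator through the empirical distribution function by integration by parts goes back at least to Nadaraya (1965). Stute (1982) obtained sharp rates in this way from local oscillations of the empirical process, and my Lemma 1 is a crude bound of that type, proved by the method of Chernoff (1952). The mixture formula for $K$ is a signed form of Khinchin's representation of a symmetric unimodal density. My contribution is to carry out the ZKJ cancellation on interval counts, for all nearby coefficients at once.

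Section 2 defines the estimator and states the results, and Section 3 concludes. The Appendix contains the remaining proofs. None of the results of Li (2015) is used.

## 2 Boundary-corrected kernel density estimator and uniform consistency

Fix $A_1,A_2>1/3$. For $\delta=(\delta_1,\delta_2)\in\mathbb R^2$, let

$$g_j(u)=u+\delta_ju^2+A_j\delta_j^2u^3,\qquad j=1,2,$$

and, for $x\in[a,b]$,

$$f_\delta(x)=\frac1{nh}\sum_{i=1}^nI(a\le X_i\le b)\left[K\left(\frac{x-X_i}{h}\right)+K\left(\frac{x-a+g_1(X_i-a)}{h}\right)+K\left(\frac{b-x+g_2(b-X_i)}{h}\right)\right].\tag{2.1}$$

We have $g_j'(u)\ge(1+\delta_ju)^2$, and $1+z+z^2/3\ge1/4$ for all real $z$. Hence, for every $\delta$,

$$g_j\text{ is strictly increasing},\qquad g_j(u)\ge u/4\quad\text{for }u\ge0.\tag{2.2}$$

The *infeasible estimator* is $\tilde f=f_d$, where

$$d=(d_1,d_2)=\left(\frac{f'(a)}{f(a)},\,-\frac{f'(b)}{f(b)}\right).$$

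To estimate $d$, take a secondary bandwidth $h_1$ and put $h_0=ch_1$ for a constant $c>0$. Let $K_0$ be an endpoint kernel, that is, a square integrable function vanishing outside $[-1,0]$ with $\int K_0(t)\,\mathrm dt=1$ and $\int tK_0(t)\,\mathrm dt=0$. Write

$$S(z,\eta,L)=\frac1{n\eta}\sum_{i=1}^nI(a\le X_i\le b)\,L\left(\frac{z-X_i}{\eta}\right)$$

and define

$$\hat d_1=\frac{\log\big[S(a+h_1,h_1,K)+n^{-2}\big]-\log\max\big[S(a,h_0,K_0),\,n^{-2}\big]}{h_1}.\tag{2.3}$$

If the first logarithm is undefined, which can happen only for a signed $K$, set $\hat d_1=0$. Let $\hat d_2$ be the same statistic computed from the mirrored sample $a+b-X_i$. The *feasible estimator* is $\hat f=f_{\hat d}$.

These are the estimators of Li (2015). That paper fixes a particular $c$ by a formula involving $\int K_0^2$, but the value of $c$ does not matter here.

### 2.1 Uniform consistency of the infeasible estimator

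The following conditions are used throughout.

**Assumption A.** *The observations $X_1,X_2,\dots$ are i.i.d. with density $f$.*

**Assumption B.** *The restriction of $f$ to $[a,b]$ has two continuous derivatives and is bounded below by a constant $c_0>0$.*

**Assumption C.** *$K$ is even, is absolutely continuous on $\mathbb R$, vanishes outside $[-1,1]$, and integrates to one.*

**Assumption D.** *The primary bandwidth satisfies $0<h<(b-a)/2$, $h\to0$ and $nh/\log n\to\infty$.*

Assumptions A, B and D are those of Li (2015). Assumption C is weaker than its counterpart there, which requires two continuous derivatives on $\mathbb R$.

For an interval $J$, let $P(J)=\int_Jf$ and $P_n(J)=n^{-1}\sum_iI(X_i\in J)$. Define

$$\omega_n=\sup\big\{|P_n(J)-P(J)|:\ J\subseteq[a,b]\text{ a closed interval of length at most }4h\big\}.$$

**Lemma 1.** *Under Assumptions A, B and D, $\omega_n=O\big(\sqrt{h\log n/n}\big)$ almost surely.*

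*Proof.* See Appendix A.1. □

The next lemma is the deterministic inequality described in the Introduction. Write $\|\cdot\|$ for the maximum norm on $\mathbb R^2$.

**Lemma 2.** *Under Assumptions B and C, there is a constant $M$, depending only on $f,K,a,b,A_1,A_2$, such that*

$$\sup_{x\in[a,b]}|f_\delta(x)-f(x)|\le M\left(h^2+h\|\delta-d\|+\frac{\omega_n}{h}\right)\tag{2.4}$$

*for every sample, every $0<h\le(b-a)/4$, and every $\delta$ with $\|\delta-d\|\le1$.*

*Proof.* See Appendix A.2. □

Theorem 1 of Li (2015) follows at once, although it is not needed for the main result.

**Theorem 1.** *Under Assumptions A–D,*

$$\sup_{x\in[a,b]}|\tilde f(x)-f(x)|=O\left(h^2+\sqrt{\frac{\log n}{nh}}\right)\quad\text{almost surely.}$$

*Proof.* Take $\delta=d$ in Lemma 2 and apply Lemma 1. □

### 2.2 Uniform consistency of the feasible estimator

Since (2.4) holds for all admissible $\delta$ simultaneously, $\delta$ may depend on the sample in any way. A rate in probability for $\hat d$ is therefore enough.

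**Lemma 3.** *Under Assumptions A–C, if $h_1\to0$ and $nh_1^3\to\infty$, then*

$$\|\hat d-d\|=O_p\left(h_1+\frac1{\sqrt{nh_1^3}}\right).$$

*Proof.* See Appendix A.3. □

The last assumption of Li (2015) makes this rate $O_p(h)$.

**Assumption E.** *The secondary bandwidth satisfies $h_1=O(h)$ and $(nh_1^3)^{-1/2}=O(h)$.*

The first assertion below is the main theorem of that paper.

**Theorem 2.** *Under Assumptions A–E,*

$$\sup_{x\in[a,b]}|\hat f(x)-f(x)|=O_p\left(h^2+\sqrt{\frac{\log n}{nh}}\right).\tag{2.5}$$

*More generally, under Assumptions A–D, if $h_1\to0$ and $nh_1^3\to\infty$, then*

$$\sup_{x\in[a,b]}|\hat f(x)-f(x)|=O_p\left(h^2+\sqrt{\frac{\log n}{nh}}+hh_1+\frac{h}{\sqrt{nh_1^3}}\right).\tag{2.6}$$

*Proof.* See Appendix A.4. □

Li (2015) points out that Assumption E excludes $h=o(n^{-1/5})$. The bound (2.6) covers such bandwidths too. If $h_1$ is a constant multiple of $n^{-1/5}$, its last two terms are of order $hn^{-1/5}$. This is at most $h^2$ when $h\ge n^{-1/5}$, and at most $n^{-2/5}\le(nh)^{-1/2}$ otherwise. With this secondary bandwidth, (2.5) thus holds under Assumptions A–D alone.

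## 3 Conclusion

Under Assumptions A–E, the uniform rate of the ZKJ estimator follows from a deterministic bound, a binomial tail estimate and Chebyshev's inequality. The argument also covers the Epanechnikov and triangular kernels, which are not twice differentiable on $\mathbb R$. It uses the form of the pilot estimator only in Lemma 3. Consequently, under Assumptions A–D, (2.5) holds for any pilot estimator with $\|\hat d-d\|=O_p(h)$, whether or not it is computed from the same sample. The question of feasible higher-order bias correction, raised by Li (2015), is not addressed here.

## A Proofs

Throughout, $\bar f=\max_{[a,b]}f$.

### A.1 Proof of Lemma 1

Put $p=5\bar fh$, $\lambda=2\sqrt{\log n/(np)}$ and $\ell=(b-a)/n$. By Assumption D, $\lambda\le1$ and $2\ell\le h$ for large $n$.

If $J\subseteq[a,b]$ is an interval of length at most $5h$, then $nP_n(J)$ is binomial with success probability $P(J)\le p$. Since $1+z\le e^z$ for all $z$, and $e^z\le1+z+z^2$ for $|z|\le1$,

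$$E\exp\big\{\pm\lambda n[P_n(J)-P(J)]\big\}\le\exp\big\{nP(J)(e^{\pm\lambda}-1\mp\lambda)\big\}\le e^{np\lambda^2}.$$

Markov's inequality gives

$$\Pr\big(|P_n(J)-P(J)|>2p\lambda\big)\le2e^{-np\lambda^2}=2n^{-4}.$$

Divide $[a,b]$ into $n$ closed cells of length $\ell$, and call a union of consecutive cells a grid interval. There are at most $n^2$ grid intervals. By the union bound and the Borel–Cantelli lemma, almost surely for all large $n$, every grid interval $J$ of length at most $5h$ satisfies $|P_n(J)-P(J)|\le2p\lambda$.

Any closed interval $J\subseteq[a,b]$ of length at most $4h$ lies between grid intervals $J^-\subseteq J\subseteq J^+$ whose lengths are within $2\ell$ of its own, where $J^-$ may be empty. As $P_n(J^-)\le P_n(J)\le P_n(J^+)$, almost surely for all large $n$,

$$\omega_n\le2p\lambda+2\bar f\ell=O\left(\sqrt{\frac{h\log n}{n}}\right).\qquad\square$$

### A.2 Proof of Lemma 2

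In this proof the constants in $O(\cdot)$ depend only on $f,a,b,A_1,A_2$.

By Assumption C,

$$K(t)=-\int_0^1I(|t|\le r)K'(r)\,\mathrm dr,\qquad 1=-\int_0^12rK'(r)\,\mathrm dr,$$

where the second identity is the integral of the first over $t$. Insert the first identity in (2.1). The last two kernel arguments there are nonnegative by (2.2), so

$$f_\delta(x)-f(x)=-\frac1h\int_0^1\big[N(x,hr)-2hrf(x)\big]K'(r)\,\mathrm dr,$$

where

$$N(x,s)=\frac1n\sum_{i:\,a\le X_i\le b}\Big[I\big(|x-X_i|\le s\big)+I\big(x-a+g_1(X_i-a)\le s\big)+I\big(b-x+g_2(b-X_i)\le s\big)\Big].$$

Because $K'$ is integrable, it suffices to prove

$$N(x,s)=2sf(x)+O\big(h^3+h^2\|\delta-d\|+\omega_n\big)\qquad\text{for }x\in[a,b],\ 0\le s\le h.\tag{A.1}$$

*Interior windows.* If $s<\min(x-a,\,b-x)$, the last two indicators vanish. Then $N(x,s)=P_n([x-s,x+s])$, which is within $\omega_n$ of

$$\int_{-s}^sf(x+y)\,\mathrm dy=2sf(x)+O(h^3).$$

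This proves (A.1) in this case.

*Boundary windows.* The mirror map $y\mapsto a+b-y$ exchanges the two endpoints and the indices $1$ and $2$. It is therefore enough to treat $s\ge x-a$, and by translation I take $a=0$. Then $x+s\le2h<b$, so the third indicator vanishes.

Let $v=s-x\in[0,h]$, and let $u\ge0$ solve $g_1(u)=v$. By (2.2), $u\le4h\le b$ and

$$N(x,s)=P_n([0,x+s])+P_n([0,u]).$$

Replacing $P_n$ by $P$ changes the right-hand side by at most $2\omega_n$.

Since $|\delta_1|\le|d_1|+1$, the equation for $u$ reads $v=u+\delta_1u^2+O(h^3)$. Hence

$$u^2=v^2+O(h^3),\qquad u=v-\delta_1v^2+O(h^3).$$

Now use Taylor's formula $P([0,y])=f(0)y+\tfrac12f'(0)y^2+O(y^3)$, together with the identities $x+s+v=2s$ and $(x+s)^2=4sx+v^2$. This gives

$$\begin{aligned}
P([0,x+s])+P([0,u])&=f(0)\,(2s-\delta_1v^2)+f'(0)\,(2sx+v^2)+O(h^3)\\
&=2s\big[f(0)+xf'(0)\big]+f(0)(d_1-\delta_1)v^2+O(h^3).
\end{aligned}$$

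As $0\le x\le h$, the bracket equals $f(x)+O(h^2)$, and (A.1) follows. □

### A.3 Proof of Lemma 3

By mirror symmetry it suffices to consider $\hat d_1$. Let $(z,\eta,L)$ be either $(a+h_1,h_1,K)$ or $(a,h_0,K_0)$, and write $S=S(z,\eta,L)$. In both cases $L$ is square integrable and compactly supported, with integral one and first moment zero. For large $n$, $z-\eta t\in[a,b]$ whenever $L(t)\ne0$. Therefore

$$ES=\int L(t)f(z-\eta t)\,\mathrm dt=f(z)+O(h_1^2),\qquad\operatorname{Var}S\le\frac{\bar f}{n\eta}\int L(t)^2\,\mathrm dt.$$

By Chebyshev's inequality, $S=f(z)+O_p(\varepsilon_n)$, where $\varepsilon_n=h_1^2+(nh_1)^{-1/2}\to0$.

In particular, with probability tending to one, both values of $S$ exceed $c_0/2$. On that event, adding $n^{-2}$ or taking the maximum with $n^{-2}$ increases $S$ by at most $n^{-2}=O(\varepsilon_n)$. The logarithm is Lipschitz on $[c_0/2,\infty)$, so (2.3) gives

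$$\hat d_1=\frac{\log f(a+h_1)-\log f(a)}{h_1}+O_p\left(\frac{\varepsilon_n}{h_1}\right)=d_1+O_p\left(h_1+\frac1{\sqrt{nh_1^3}}\right).$$

The last step holds because $\log f$ has two continuous derivatives on $[a,b]$. □

### A.4 Proof of Theorem 2

Suppose that Assumptions A–D hold, $h_1\to0$ and $nh_1^3\to\infty$. Then $h\le(b-a)/4$ for large $n$, and by Lemma 3, $\|\hat d-d\|\le1$ with probability tending to one. On that event, Lemma 2 with $\delta=\hat d$ gives

$$\sup_{x\in[a,b]}|\hat f(x)-f(x)|\le M\left(h^2+h\|\hat d-d\|+\frac{\omega_n}{h}\right).$$

Lemmas 1 and 3 now yield (2.6).

Finally, Assumptions D and E imply $h_1\to0$ and $nh_1^3\to\infty$, and they make the last two terms of (2.6) $O(h^2)$. This proves (2.5). □
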